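\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Note on Which Node Attributes Make the Edges of a Network Positively Associated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Cai's joint model for the edges and the Gaussian node attributes of a network, the edges satisfy the FKG inequality and have a limiting distribution on infinite graphs. We determine how far these results extend to attributes from a regular natural exponential family on $\R^d$. Suppose that $d=1$, or that the support has positive Lebesgue measure, or that it is discrete. Then the FKG inequality holds for all finite graphs, all interaction strengths and all members of the family if and only if the family is Gaussian or an orthogonal product of Potts families. The same classification holds for the second Griffiths inequality for pairs of edge energies. When the support has an interior point, the Gaussian families are also the only ones for which the limiting distribution always exists. For every other such family it fails to exist along some exhaustion of a locally finite tree, for suitable parameters.
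\end{abstract}

\maketitle

\section{Introduction}

The nodes of a network often carry attributes, and nodes with similar attributes are more likely to be linked. Cai \cite{Cai} proposed a joint distribution for edges and attributes in which the attributes are Gaussian and each edge that is present is penalized by the squared difference across it. The main results of \cite{Cai} are that the edges satisfy the FKG inequality \cite{FKG}, and that their distribution converges along every increasing sequence of finite graphs. Attributes, however, are often counts, durations, scores or categories. The natural extension, in the spirit of the joint models of Fellows and Handcock \cite{FH}, takes the attribute law from an exponential family. One would like to know for which families the two results survive.

Several sufficient conditions are known. The determinant inequality behind the Gaussian case also gives correlation inequalities for random conductances (\cite{Buchholz,BC,Sellke}). For categorical attributes, the FKG inequality for the random-cluster representation of the Potts model in arbitrary fields was proved by Biskup, Borgs, Chayes and Koteck\'y \cite{BBCK}. Ginibre's inequalities \cite{Ginibre} cover attributes on a circle. In the negative direction, Sylvester \cite{Sylvester} showed that Ginibre's stronger inequality fails on spheres of higher dimension, and Ellis and Newman \cite{EN} characterized the even single-spin measures that satisfy the GHS inequality. We know of no such characterization for the positive association of edges.

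In this note we give one (Section 2). It covers the regular natural exponential families that are scalar, or have a support of positive Lebesgue measure, or have a discrete support. Among these, the edges are always positively associated only for Gaussian families and for products of Potts families. In every other case, two edges of some graph with at most one cycle are negatively correlated for some choice of the parameters. For scalar attributes, only the normal and the two-point families remain. Cai was motivated by an analogy between the Gaussian model and the Ising and Potts models. Our result shows that, within this class, the analogy has no third member.

The proof rests on Section 3. Trees with many branches act on a node as Gaussian tilts of its law, and positive correlation forces any two displacements of the mean under such tilts to make an angle of at most $\pi/2$. In Section 4 this forces a family with a support of positive measure to be Gaussian, and a discrete support to be an orbit of a reflection group. In Section 5 we show that only products of regular simplices can occur. In Section 6 we show that the limiting distribution can fail to exist for every non-Gaussian family whose support has an interior point.

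\section{The Model with Attributes from an Exponential Family}

Let $\rho$ be a probability measure on $\R^d$ whose support $S$ lies in no affine hyperplane. Put
\[
\Lambda(h)=\log\int e^{\ip hx}\rho(dx),\qquad \Theta=\{h:\Lambda(h)<\infty\},\qquad \rho_h(dx)=e^{\ip hx-\Lambda(h)}\rho(dx).
\]
We assume throughout that the family $\{\rho_h:h\in\Theta\}$ is \emph{regular}, which means that $\Theta$ is open. Write $m(\pi)$ for the mean of a law $\pi$, and $m(h)=m(\rho_h)=\nabla\Lambda(h)$. The function $\Lambda$ is real analytic on the convex set $\Theta$, and $m$ is a diffeomorphism from $\Theta$ onto the interior $\Omega$ of the convex hull of $S$ (\cite{BN}, Chapters 7--9). Every member has finite moments and generates the same family, so we may rename any member as $\rho$.

For a finite simple graph $G=(V,E)$ and $\beta>0$, the model is
\begin{equation}\label{model}
\mu(a,dx)\propto\exp\Big\{-\frac\beta2\sum_{(i,j)\in E}a_{ij}|x_i-x_j|^2\Big\}\prod_{i\in V}\rho_h(dx_i),\qquad a\in\{0,1\}^E.
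\end{equation}
We write $A$ and $X$ for the random edges and attributes. The model of \cite{Cai} is the case $\rho=N(0,1/\alpha)$. There $h$ only translates the attributes and has no effect on the edges.

For couplings $J\in[0,\infty)^E$ we also consider the spin system
\begin{equation}\label{spin}
\frac1{Z(J)}\exp\Big\{-\frac12\sum_{(i,j)\in E}J_{ij}|x_i-x_j|^2\Big\}\prod_{i\in V}\rho_h(dx_i).
\end{equation}
The edge marginal of (\ref{model}) is $\mu_A(a)\propto Z(\beta a)$.

A \emph{Potts law} puts arbitrary positive weights on the vertices of a regular simplex. Every two-point law is a Potts law. An \emph{orthogonal product} is a product measure with respect to an orthogonal decomposition of $\R^d$. We call $S$ \emph{discrete} if it has no accumulation point.

\begin{thm}\label{main}
Let $\rho$ generate a regular family. Suppose that $d=1$, or that $S$ has positive Lebesgue measure, or that $S$ is discrete. The following are equivalent.
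\begin{enumerate}
\item[(a)] For all $h\in\Theta$, $\beta>0$ and finite $G$ with at most one cycle, $\Cov(A_e,A_f)\ge0$ for all edges $e,f$.
\item[(b)] For all $h\in\Theta$, $\beta>0$ and finite $G$, the measure $\mu_A$ satisfies the FKG inequality.
\item[(c)] For all $h\in\Theta$, finite $G$ and $J\ge0$, the system (\ref{spin}) satisfies the Griffiths inequality $\Cov(|X_i-X_j|^2,|X_k-X_l|^2)\ge0$ for all edges $(i,j),(k,l)$.
\item[(d)] $\rho$ is Gaussian or an orthogonal product of Potts laws.
\end{enumerate}
\end{thm}

The new implication is (a)$\Rightarrow$(d), which occupies Sections 3--5. The others are essentially in \cite{Cai} and \cite{BBCK}, and we include the short argument.

\begin{prop}\label{suff}
Every orthogonal product of Gaussian and Potts laws satisfies (c). For every $\rho$, (c) implies (b) and (b) implies (a).
\end{prop}

\begin{proof}
For distinct edges $e,f$, the covariance in (c) equals $4\,\partial^2\log Z/\partial J_e\partial J_f$. So (c) says that $\log Z$ is supermodular. It gives the FKG lattice condition for $\mu_A$, and hence (b) by \cite{FKG}. Clearly (b) implies (a).

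Since $Z$ factorizes over orthogonal products, it suffices to prove (c) for scalar Gaussian laws and for Potts laws. Both classes are closed under $\rho\mapsto\rho_h$. In the Gaussian case, $U=X_i-X_j$ and $U'=X_k-X_l$ are centered and jointly Gaussian, so $\Cov(U^2,U'^2)=2\Cov(U,U')^2\ge0$.

For a Potts law with weights $p_c$ and side length $\ell$, put $\theta(n)=\sum_cp_c^n$ and $r_e=1-e^{-J_e\ell^2/2}$. Then
\[
Z(J)=\sum_{\omega\in\{0,1\}^E}\prod_e r_e^{\omega_e}(1-r_e)^{1-\omega_e}\prod_{C}\theta(|C|),
\]
where $C$ runs over the components of $\omega$. Opening an edge multiplies the last product by $1$ if its ends are already connected. If it joins components of sizes $n$ and $n'$, the factor is $\theta(n+n')/(\theta(n)\theta(n'))\le1$. This factor is nondecreasing in $n$ and $n'$, because $\theta$ is log-convex. Thus the summand satisfies the lattice condition, and $\Cov(\omega_e,\omega_f)\ge0$ under the corresponding measure. For $J>0$ the mixed derivative of $\log Z$ is a positive multiple of this covariance. The case $J\ge0$ follows by continuity.
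\end{proof}

\section{Two Edges under Weak Interaction}

Fix a member $\rho$ of the family. Summing (\ref{model}) over $a$ shows that the law of $X$ is proportional to
\[
\prod_{(i,j)\in E}k(x_i,x_j)\prod_{i\in V}\rho(dx_i),\qquad k(x,z)=\tfrac12\big(1+e^{-\beta|x-z|^2/2}\big).
\]
Given $X$, the edges are independent and $\mu(A_{ij}=1|X)=\frac12-\frac\beta8D_{ij}$, where
\[
D_{ij}=\frac4\beta\tanh\frac{\beta|X_i-X_j|^2}{4}.
\]
For distinct edges, therefore, $\Cov(A_e,A_f)=(\beta/8)^2\Cov(D_e,D_f)$. Note that $0\le D_{ij}\le|X_i-X_j|^2$, and that $D_{ij}\to|X_i-X_j|^2$ as $\beta\to0$.

For a law $\pi$ with support $S$ and finite moments, $t\ge0$ and $y\in\R^d$, define the \emph{tilt}
\[
\pi^{t,y}(dx)\propto e^{-t|x-y|^2/2}\pi(dx).
\]
Tilting by $(t,y)$ and then by $(t',y')$ is the same as tilting by $\big(t+t',\frac{ty+t'y'}{t+t'}\big)$. As $t\to\infty$, the moments of $\pi^{t,y}$ stay bounded, and its mass concentrates at the points of $S$ nearest to $y$. Also
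\begin{equation}\label{deriv}
\frac d{dt}m(\pi^{t,y})=-\frac12v(\pi^{t,y},y),\qquad\text{where}\quad v(\pi,y)=\Cov_\pi(|X-y|^2,X)\in\R^d .
\end{equation}

Tilts can be produced by trees. The \emph{root law} of a finite rooted tree is the law of the attribute at its root. If the subtrees at the children of the root have root laws $\pi_1,\dots,\pi_N$, then the root law is proportional to
\begin{equation}\label{rec}
\prod_{l=1}^NK\pi_l(x)\,\rho(dx),\qquad K\pi(x)=\int k(x,z)\pi(dz).
\end{equation}
Call $\pi$ \emph{attainable} if there are trees, depending on $\beta$, whose root laws $\pi_\beta$ have $\rho$-densities that converge boundedly and pointwise to that of $\pi$ as $\beta\to0$. A single node shows that $\rho$ is attainable. Let $Y_0$ be the convex hull of the means of the attainable laws.

Then $\rho^{t,y}$ is attainable for all $t\ge0$ and $y\in Y_0$. Indeed, if $\pi$ is attainable, then $K\pi_\beta(x)=1-\frac\beta4\int|x-z|^2\pi(dz)+o(\beta)$. Hence
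\[
(K\pi_\beta(x))^{\lfloor2t/\beta\rfloor}\longrightarrow\text{const}\cdot e^{-t|x-m(\pi)|^2/2},
\]
and the left side is at most $1$. For a convex combination $y=\sum_l\lambda_lm(\pi_l)$, attach $\lfloor2t\lambda_l/\beta\rfloor$ copies of the tree for $\pi_l$ to a new root.

Our test graphs start from four nodes with the edges $e=(1,2)$ and $f=(3,4)$. We join $e$ to $f$ either by $(2,3)$, or by both $(1,3)$ and $(2,3)$. Each node $i$ is also the root of a tree that attains a law $\pi_i$. Without the joining edges, $P=(X_1,X_2)$ and $Q=(X_3,X_4)$ are independent. The joining edges reweight their law by the product $w(P,Q)$ of the corresponding kernels $k$.

Let $E_0$ be the expectation under $\pi_1\otimes\dots\otimes\pi_4$. Let $\phi$ and $\psi$ be $|X_1-X_2|^2$ and $|X_3-X_4|^2$, centered under $E_0$. In the next lemma and its applications, $O(\beta^j)$ denotes a function bounded by $\beta^j$ times a fixed polynomial in the attributes.

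\begin{lem}\label{expand}
Suppose that the law of $(P,Q)$ is reweighted by a function $w\in[\frac14,1]$ of the form
\[
w=b(P)\,c(Q)\,\big(1+\beta^jq(P,Q)\big)+O(\beta^{j+1}),
\]
where $j\ge1$, $q$ is a polynomial, and $b,c$ are polynomials in $\beta$ and their arguments that equal $1$ at $\beta=0$. Then $\Cov(D_e,D_f)=\beta^j\big(E_0[\phi\psi q]+o(1)\big)$.
\end{lem}

\begin{proof}
We duplicate the variables, as in \cite{Ginibre}. Let $E$ be the expectation before reweighting, and let $P',Q'$ be independent copies of $P,Q$. Then
\[
(Ew)^2\Cov(D_e,D_f)=\tfrac14E\Big[(D_e-D_e')(D_f-D_f')\big\{w(P,Q)w(P',Q')-w(P,Q')w(P',Q)\big\}\Big].
\]
The expression in braces is
\[
\beta^j\big\{q(P,Q)+q(P',Q')-q(P,Q')-q(P',Q)\big\}+O(\beta^{j+1}).
\]
By symmetry the four terms contribute equally. Divide by $\beta^j$ and apply dominated convergence.
\end{proof}

The first test graph gives the constraint on which most of the proof depends.

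\begin{prop}\label{acute}
Assume (a). For each member $\rho$ there is a closed convex set $Y=Y(\rho)$ that contains $m(\rho)$ and has the following properties.
\begin{enumerate}
\item $m(\rho^{t,y})\in Y$ for all $t\ge0$ and $y\in Y$.
\item Call $m(\pi^{t',y'})-m(\pi)$ a \emph{step} if $\pi=\rho^{t,y}$, $t,t'\ge0$ and $y,y'\in Y$. Any two steps have a nonnegative inner product.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Y$ be the closure of $Y_0$. Property (1) follows from attainability and continuity.

Join $e$ to $f$ by $(2,3)$, so that the graph is a tree. Lemma \ref{expand} applies with $j=1$, $b=c=1$ and $q=-\frac14|X_2-X_3|^2$. Only the cross term of $q$ contributes, so (a) gives
\[
0\le E_0[\phi\psi q]=\tfrac12\big\langle v(\pi_2,m(\pi_1)),\,v(\pi_3,m(\pi_4))\big\rangle
\]
for all attainable $\pi_1,\dots,\pi_4$. Since $v(\pi,y)$ is affine in $y$, we can replace $m(\pi_1)$ and $m(\pi_4)$ by any points of $Y_0$. By continuity, all the vectors $v(\rho^{t,y},y')$ with $t\ge0$ and $y,y'\in Y$ have pairwise nonnegative inner products. By (\ref{deriv}), each step is $-\frac12$ times an integral of such vectors.
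\end{proof}

\begin{lem}\label{nearest}
Assume (a), and let $m_0=m(\rho)$.
\begin{enumerate}
\item If $m_0\in S$, then $v(\rho,m_0)=0$.
\item If $m_0$ has a unique nearest point $s$ in $S$, then $s$ is a nearest point of $S$ to every point of $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
In both parts, tilting any $\rho^{t,y}$ further by $(T',m_0)$ and letting $T'\to\infty$ sends its mean to $s$, where $s=m_0$ in part (1). Hence $s-m(\rho^{t,y})$ is a limit of steps whenever $y\in Y$.

(1) The vector $m(\rho^{t,m_0})-m_0$ is a step, and its negative is a limit of steps. So it vanishes. Now differentiate at $t=0$.

(2) Let $y=\lambda m_0+(1-\lambda)y_1$ with $y_1\in Y$ and $0<\lambda<1$. Put $m_T=m(\rho^{T,y})$ and $s_T=m(\rho^{\lambda T,m_0})$. Then $m_T-s_T$ is a step, so $\ip{m_T-s_T}{s-m_T}\ge0$. This gives $|m_T-s|\le|s_T-s|$, which tends to $0$ as $T\to\infty$. By Jensen's inequality,
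\[
|m_T-y|^2\le\int|x-y|^2\rho^{T,y}(dx)\longrightarrow\dist(y,S)^2 .
\]
Thus $|s-y|\le\dist(y,S)$. Let $\lambda\to0$.
\end{proof}

For symmetric laws the first test may give no information, and we use the second.

\begin{lem}\label{triangle}
Assume (a). Let a member $\rho$ be a product of laws $\nu_1,\dots,\nu_r$ on mutually orthogonal subspaces $V_1,\dots,V_r$. Suppose that each $\nu_j$ is invariant under a nontrivial finite group $\Gamma_j$ of linear isometries acting irreducibly on $V_j$, and that its support $S_j$ does not contain $0$. Then each $S_j$ lies on a sphere centered at $0$.
\end{lem}

\begin{proof}
The group $\Gamma=\prod_j\Gamma_j$ fixes no nonzero vector, so $\sum_{g\in\Gamma}g=0$ and $m(\rho)=0$. Use the second test graph, which has one cycle, with $\pi_1=\pi_2=\rho^{t,0}$ and $\pi_3=\pi_4=\rho$.

All root laws are $\Gamma$-invariant. So before reweighting, the law of $P$ is invariant under $P\mapsto gP$, and so is $D_e$. The covariance is therefore unchanged if $w(P,Q)=k(X_1,X_3)k(X_2,X_3)$ is replaced by the average of $w(gP,Q)$ over $g\in\Gamma$.

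To second order in $\beta$,
\[
\log k(x,z)=-\tfrac\beta4|x-z|^2+\tfrac{\beta^2}{32}|x-z|^4 .
\]
Collect the terms that depend only on $|X_1|,|X_2|$ into $b(P)$, and those that depend only on $|X_3|$ into $c(Q)$. Averaging removes all terms that are linear in $\ip{gX_1}{X_3}$ and $\ip{gX_2}{X_3}$. Thus Lemma \ref{expand} applies with $j=2$ and with the $\Gamma$-average of
\begin{equation}\label{q}
q=\tfrac14\ip{X_1}{X_3}\ip{X_2}{X_3}+\sum_{i=1}^2\Big(\tfrac14\ip{X_i}{X_3}^2+\tfrac1{16}|X_i|^2|X_3|^2\Big).
\end{equation}
By invariance, averaging does not change $E_0[\phi\psi q]$. So (a) gives $E_0[\phi\psi q]\ge0$ for every $t$.

Let $t\to\infty$ along a sequence on which $\rho^{t,0}$ converges. The limit is $\Gamma$-invariant, and its $j$th coordinate has constant length $\dist(0,S_j)$. By irreducibility its covariance matrix $C$ acts on $V_j$ as the scalar $c_j=\dist(0,S_j)^2/\dim V_j>0$. In the limit $\phi=-2\ip{X_1}{X_2}$, and only the first term of (\ref{q}) contributes. Writing $X_3^{(j)}$ for the coordinate of $X_3$ in $V_j$, we obtain
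\[
0\le-\tfrac12\Cov\big(|CX_3|^2,|X_3|^2\big)=-\tfrac12\sum_jc_j^2\Var\big(|X_3^{(j)}|^2\big).
\]
So all these variances vanish.
\end{proof}

\section{Continuous, Scalar and Count Attributes}

We begin with supports of positive measure.

\begin{prop}\label{gauss}
If $\rho$ is not Gaussian, then $v(\rho_h,m(h))\ne0$ for almost every $h\in\Theta$. Consequently, if (a) holds and $S$ has positive Lebesgue measure, then $\rho$ is Gaussian.
\end{prop}

\begin{proof}
Third derivatives of $\Lambda$ are third central moments, so $v(\rho_h,m(h))=\nabla\Delta\Lambda(h)$. Suppose that this analytic function vanishes on a set of positive measure. Then $\Delta\Lambda$ is constant on $\Theta$. The Hessian of $\Lambda$ is positive semidefinite with constant trace, so it is bounded. Hence $\Lambda$ is bounded above on bounded subsets of $\Theta$, and $\Theta$ is closed by Fatou's lemma. Being also open, $\Theta=\R^d$. The entries of the Hessian are now bounded harmonic functions on $\R^d$, and therefore constant. So $\rho$ is Gaussian.

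If $S$ has positive measure, then so has $S\cap\Omega$, because the boundary of a convex set is null. Hence $\{h:m(h)\in S\}$ has positive measure. Apply Lemma \ref{nearest}(1) to these members.
\end{proof}

A gap in the support, on the other hand, forces a symmetry.

\begin{lem}\label{reflect}
Assume (a), and let $d=1$ or $S$ be discrete. Suppose that $y_0\in\Omega$ has exactly two nearest points $s,s'$ in $S$. Let $\sigma$ be the reflection in their perpendicular bisector $H$. Then some member of the family is $\sigma$-invariant. In particular, $\sigma$ preserves $S$ and permutes the members.
\end{lem}

\begin{proof}
For $y\in\Omega$ let $\pi_y$ be the member with mean $y$. If $y$ is close to $y_0$ and not on $H$, its nearest point is unique and is $s$ or $s'$. By Lemma \ref{nearest}(2), $m(\pi_y^{t,y})$ then lies in the same closed half-space of $H$ as $y$. Approaching $H$ from both sides, we find that $m(\pi_y^{t,y})\in H$ for all $y\in H$ close to $y_0$. If $\xi$ is the signed distance from $H$, this says that
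\[
\int\xi(x)e^{-t|x-y|^2/2}\pi_y(dx)=0\qquad\text{for all }t\ge0 .
\]
By uniqueness of Laplace transforms, the signed measure $\xi\,d\pi_y$ has image zero under $x\mapsto|x-y|$. For $d=1$ this is the asserted symmetry.

If $S$ is discrete, choose $y$ on no bisector of two points of $S$ other than $H$. Each sphere about $y$ then meets $S$ in at most one point or in a pair $\{x,\sigma x\}$. So each $x\in S\setminus H$ has $\sigma x\in S$, with the same weight under $\pi_y$.
\end{proof}

\begin{cor}\label{scalar}
If $d=1$ and (a) holds, then $\rho$ is Gaussian or a two-point law.
\end{cor}

\begin{proof}
If $S$ is an interval, use Proposition \ref{gauss}. Otherwise $S$ has a bounded gap, whose midpoint we may take to be $0$. By Lemma \ref{reflect} some member is symmetric about $0$. Apply Lemma \ref{triangle} with $\Gamma_1=\{\pm1\}$.
\end{proof}

For discrete supports we use the following facts from \cite{Bourbaki}, Chapter V, \S3. A group that is generated by reflections and acts properly on a Euclidean space splits as an orthogonal product of irreducible such groups, apart from a factor of the space on which it acts trivially. An irreducible group is of one of two kinds. It may be finite, and then it acts irreducibly about its unique fixed point. Otherwise it has a simplex as a strict fundamental domain. In that case its Coxeter graph is connected and has one node for each vertex of the simplex. The stabilizer of a vertex is finite, and acts irreducibly if deleting the corresponding node leaves the graph connected.

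\begin{prop}\label{discrete}
Assume (a), and let $S$ be discrete. Then the group $W$ generated by the reflections of Lemma \ref{reflect} acts transitively on $S$, and $S$ is finite.
\end{prop}

\begin{proof}
Given $s,s'\in S$, join a point of $\Omega$ close to $s$ to a point of $\Omega$ close to $s'$ by a generic segment. The points with three or more nearest points in $S$ lie in countably many affine subspaces of codimension two, and the segment misses them. Along the segment the nearest point changes finitely often, each time by one of our reflections. So $W$ is transitive on $S$.

Since $S$ is discrete and contains an affine basis, $W$ acts properly. Since the orbit $S$ spans $\R^d$ affinely, there is no trivial factor. Thus $\R^d=\prod V_j$, $W=\prod W_j$ and $S=\prod S_j$, where $W_j$ is irreducible and $S_j$ is one of its orbits.

Each generating reflection $\sigma$ belongs to one factor $W_j$ and preserves some $\rho_h$. Hence $\rho(\sigma x)/\rho(x)=e^{\ip h{x-\sigma x}}$ depends only on the $j$th coordinate of $x$. By composition the same holds for $\rho(gx)/\rho(x)$ with any $g\in W_j$. By transitivity, $\rho$ is a product measure, and so is every member.

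Next choose $o_j\in V_j\setminus S_j$ whose stabilizer $\Gamma_j\subset W_j$ acts irreducibly. If $W_j$ is finite, take its fixed point. Otherwise, two leaves of a spanning tree of the Coxeter graph give two vertices of the fundamental simplex with irreducible stabilizers. They lie in different orbits, so one of them is outside $S_j$. In both cases $o_j$ is the centroid of a $\Gamma_j$-orbit in $S_j$ that spans $V_j$. Hence $o=(o_j)\in\Omega$.

The member with mean $o$ is invariant under $\prod\Gamma_j$, because this group permutes the members and fixes $o$. Take $o$ as the origin and apply Lemma \ref{triangle}. It shows that $S$ is bounded, hence finite.
\end{proof}

\section{Categorical Attributes}

It remains to treat a finite support $S$. We assume (a) throughout this section, and place the origin at the centroid of $S$. The group $W$ fixes the origin and is transitive on $S$. So $S$ lies on a sphere about $0$ and is the vertex set of a polytope $\Pi$. The member with mean $0$ is $W$-invariant, hence uniform, and we take it as $\rho$. Tilts are now linear:
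\[
\rho_h^{t,y}=\rho_{h+ty}.
\]
Write $b_F$ for the centroid of the vertices of a face $F$. We record three facts.

\smallskip
(F1) \emph{$\Pi$ is symmetric in the perpendicular bisector of each of its edges.} A short vector $y_0$ such that $\ip{y_0}{\cdot}$ is maximized exactly on the edge lies in $\Omega$. Its nearest points in $S$ are the two ends of the edge, so Lemma \ref{reflect} applies.

\smallskip
(F2) \emph{The functions $\ip h\cdot$ and $\ip{m(h)}\cdot$ are maximized on the same face of $\Pi$.} Let $u$ be the direction of an edge. Pairing each vertex with its mirror image shows that $\ip{m(h)}u$ and $\ip hu$ have the same sign. These signs determine the maximizing face.

\smallskip
(F3) \emph{Everything we prove for $\Pi$ holds for each face $F$ of positive dimension, within its affine hull and with $b_F$ as the origin.} Let $\ip n\cdot$ be maximized exactly on $F$. As $T\to\infty$, the laws $\rho_{h+Tn}$ converge to the members of the family generated by the uniform law on the vertices of $F$. Condition (a) passes to this limit. In particular the vertices of $F$ are equidistant from $b_F$, so $b_F$ is the orthogonal projection of $0$ on the affine hull of $F$.

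\smallskip
A face that is a simplex is regular. Indeed, the reflection in the bisector of one of its edges moves vertices parallel to that edge, so it fixes all the other vertices of the simplex.

Suppose that $d\ge2$, and let $F$ be a facet with outer unit normal $n$. Call $\ip xn$ the \emph{height} of $x$. We have $b_F=zn$, where $z>0$ is the height of $F$. Let $L$ be the set of the highest vertices outside $F$.

\begin{lem}\label{layer}
The orthogonal projection of $L$ on the affine hull of $F$ is contained in $F$.
\end{lem}

\begin{proof}
Let $R$ be a facet of $F$. By (F3), $u=b_R-b_F$ is an outer normal to $R$ within $F$. Put $\xi(x)=\ip xu$. We must show that $\max_L\xi\le\max_F\xi$.

For small $\delta>0$, the vector $h=n+\delta u$ is maximized exactly on $R$. By (F2) so is $m(h)$, and hence $m(h+Tm(h))\to b_R$ as $T\to\infty$. Thus $Y(\rho_h)$ contains both $m(h)$ and $b_R$. Proposition \ref{acute} gives
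\begin{equation}\label{steps}
\big\langle m(h+g_1+g_1')-m(h+g_1),\ m(h+g_2+g_2')-m(h+g_2)\big\rangle\ge0
\end{equation}
whenever $g_1,g_1',g_2,g_2'$ are nonnegative combinations of $m(h)$ and $b_R$. Let $\delta\to0$. By (F2), $m(n)$ is a positive multiple of $n$. So (\ref{steps}) holds for $h=n$ and all nonnegative combinations of $n$ and $b_R=zn+u$.

Take $g_2=Tn$ and $g_2'=T'b_R$, and let $T\to\infty$ and then $T'\to\infty$. The second vector in (\ref{steps}) tends to $b_R-b_F=u$. Next take $n+g_1=sn+tu$ with $t\ge0$ and $s\ge1+zt$, take $g_1'=Tn$, and let $T\to\infty$. We get
\[
\ip{m(sn+tu)}u\le M_t,
\]
where $M_t$ is the mean of $\xi$ over the vertices of $F$ with weights $e^{t\xi}$. Equivalently,
\[
\sum_{x\in S}e^{s\ip xn+t\xi(x)}\big(\xi(x)-M_t\big)\le0 .
\]
The vertices of $F$ contribute zero in total. Letting $s\to\infty$ therefore gives
\[
\sum_{x\in L}e^{t\xi(x)}\big(\xi(x)-M_t\big)\le0 .
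\]
Since $M_t\le\max_F\xi$, the claim follows on letting $t\to\infty$.
\end{proof}

\begin{cor}\label{prism}
Every vertex outside $F$ has height at most $-z$. If $F$ is a simplex, then $\Pi$ is a simplex or a right prism over $F$.
\end{cor}

\begin{proof}
By Lemma \ref{layer}, a point of $L$ is no farther from the axis $\R n$ than the vertices of $F$ are. It lies on the same sphere, so its height has absolute value at least $z$. This height is less than $z$, so it is at most $-z$. Equality holds only if the point projects to a vertex of $F$.

Suppose that $F$ is a simplex, with $d$ vertices. The reflections in the bisectors of its edges preserve $L$ and generate the symmetric group on these vertices. Under this group, a point off the axis has an orbit of at least $d$ points.

If $L$ contains a point off the axis, then $|L|\ge d$. The heights of all the vertices sum to zero. This forces $|L|=d$, forces $L$ to have height $-z$, and leaves room for no other vertex. So $\Pi$ is a right prism over $F$. Otherwise $L$ is the lowest point of the sphere, there is again no other vertex, and $\Pi$ is a simplex.
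\end{proof}

\begin{prop}\label{finite}
$\Pi$ is an orthogonal product of regular simplices, and every member of the family is an orthogonal product of Potts laws.
\end{prop}

\begin{proof}
We use induction on $d$. Let $\Sigma$ be a face of the largest dimension among the faces that are simplices. Its dimension is at least one, and we may assume $\Sigma\ne\Pi$. Put $\Sigma_0=\Sigma-b_\Sigma$. Let $\Pi'$ be the projection of $\Pi$ on the orthogonal complement of $\Sigma_0$. The part of $\Pi$ lying over a face of $\Pi'$ is a face of $\Pi$.

Call a vertex $p$ of $\Pi'$ \emph{good} if the face over it is $p+\Sigma_0$. The vertex $b_\Sigma$ is good. If $p$ is good and $[p,p']$ is an edge of $\Pi'$, then the face over this edge has $p+\Sigma_0$ as a facet. By maximality it is not a simplex. By Corollary \ref{prism} and (F3) it is a right prism, so $p'$ is good. The graph of a polytope is connected, so all vertices are good and $\Pi\supset\Sigma_0+\Pi'$.

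Now let $x$ be a vertex of $\Pi$. Let $B'$ be the smallest face of $\Pi'$ containing the projection of $x$, and let $B$ be the face over $B'$. Suppose that $\dim B'\ge1$. Each facet of $B'$, with outer normal $n$ within $B'$, lies under a facet of $B$ that has the same normal and does not contain $x$. Corollary \ref{prism}, applied to $B$, gives $\ip{x-b_B}n<0$ for all these $n$. This is impossible, because some positive combination of the facet normals of a polytope vanishes.

So $x$ lies over a vertex of $\Pi'$, and $\Pi=\Sigma_0+\Pi'$. Since $\Pi'$ is a translate of a proper face of $\Pi$, the induction hypothesis applies to it. Finally, the weights $e^{\ip hx}$ factorize over an orthogonal product.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{suff} gives (d)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a). The implication (a)$\Rightarrow$(d) is Proposition \ref{gauss} if $S$ has positive measure, and Corollary \ref{scalar} if $d=1$. If $S$ is discrete, it follows from Propositions \ref{discrete} and \ref{finite}.
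\end{proof}

\section{Failure of the Infinite-Volume Weak Limit}

The existence of the limit is deduced in \cite{Cai} from the FKG inequality, and one might hope to prove it in another way when that inequality fails. For supports with an interior point, this is impossible.

\begin{thm}\label{limit}
Let $\rho$ generate a regular family, and let $S$ have nonempty interior. The edge distributions converge weakly along every increasing sequence of finite graphs, for all $h$ and $\beta$, if and only if $\rho$ is Gaussian.

If $\rho$ is not Gaussian, the following holds for almost every $h$ with $m(h)$ in the interior of $S$, and for all $\beta>0$ that are sufficiently small depending on $h$. There are a locally finite tree, an edge $e$, and an exhaustion by finite subtrees along which $\mu(A_e=1)$ does not converge.
\end{thm}

\begin{proof}
The proof of \cite[Proposition 6]{Cai} uses only the FKG inequality and the fact that conditioning edges to be absent deletes them. By Proposition \ref{suff} it applies to every Gaussian law.

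Suppose that $\rho$ is not Gaussian. By Proposition \ref{gauss}, it suffices to treat a member, renamed $\rho$, whose mean $m_0$ is interior to $S$ and satisfies $v(\rho,m_0)\ne0$. By (\ref{deriv}) we can fix $t>0$ such that $m_1=m(\rho^{t,m_0})$ is interior to $S$ and differs from $m_0$. Following (\ref{rec}), define
\[
\mathcal T_N\pi(dx)\propto(K\pi(x))^N\rho(dx).
\]
Each $\mathcal T_N$ is weakly continuous. Put $M=\lfloor2t/\beta\rfloor$, $\pi_0=\rho$ and $\pi_1=\mathcal T_M\rho$. As $\beta\to0$, the density of $\pi_1$ converges boundedly to that of $\rho^{t,m_0}$.

We first locate the maximum of $K\pi_j$ for $j=0,1$. The function
\[
u_j(x)=\frac4\beta\big(1-K\pi_j(x)\big)=\int\frac2\beta\big(1-e^{-\beta|x-z|^2/2}\big)\pi_j(dz)
\]
converges to $|x-m_j|^2+\text{const}$ as $\beta\to0$, locally uniformly together with its first two derivatives. Choose a ball of radius $R_0$ about $0$ that has $\pi_j$-mass at least $\frac12$ for all small $\beta$. For $|x|\ge R>R_0$ we then have
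\[
u_j(x)\ge\beta^{-1}\big(1-e^{-\beta(R-R_0)^2/2}\big)\longrightarrow\tfrac12(R-R_0)^2 .
\]
Fix $R$ large. For small $\beta$, the function $u_j$ is strictly convex on the ball of radius $R$, and outside that ball it exceeds $u_j(m_j)+1$. So $K\pi_j$ has a unique maximizer $y_j$, and $y_j\to m_j$.

Fix $\beta$ so small that $y_0$ and $y_1$ are distinct points of $S$. As $N\to\infty$,
\begin{equation}\label{freeze}
\mathcal T_N\pi_j\to\delta_{y_j}\qquad\text{and}\qquad\mathcal T_N\delta_{y_j}\to\delta_{y_j}.
\end{equation}

If an edge $e$ joins the roots of two trees with root laws $\pi$ and $\pi'$, then
\[
\frac{\mu(A_e=1)}{\mu(A_e=0)}=\iint e^{-\beta|x-z|^2/2}\pi(dx)\pi'(dz).
\]
This is $1$ at $(\delta_{y_0},\delta_{y_0})$ and less than $1$ at $(\delta_{y_0},\delta_{y_1})$. Choose weak open neighborhoods $\mathcal U_j$ of $\delta_{y_j}$ such that its infimum over $\mathcal U_0\times\mathcal U_0$ exceeds its supremum over $\mathcal U_0\times\mathcal U_1$.

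We choose integers $N_1,N_2,\ldots>M$ such that $\Phi_n=\mathcal T_{N_1}\circ\dots\circ\mathcal T_{N_n}$ maps both $\delta_{y_j}$ and $\pi_j$ into $\mathcal U_j$, for $j=0,1$ and all $n\ge1$. Let $\Phi_0$ be the identity. If $\Phi_{n-1}\delta_{y_j}\in\mathcal U_j$ for both $j$, then every large $N_n$ works, by (\ref{freeze}) and the continuity of $\Phi_{n-1}$.

Take two copies of the rooted tree in which each node of depth $n-1$ has $N_n$ children, and join the roots by $e$. The $n$th subtree keeps both copies down to depth $n$. For odd $n$ it also keeps $M$ children of each node of depth $n$ in the second copy. These subtrees increase and exhaust the tree. The pair of root laws is $(\Phi_n\pi_0,\Phi_n\pi_0)\in\mathcal U_0\times\mathcal U_0$ for even $n$, and $(\Phi_n\pi_0,\Phi_n\pi_1)\in\mathcal U_0\times\mathcal U_1$ for odd $n$. Hence $\mu(A_e=1)$ does not converge.
\end{proof}

Three observations complete the picture.

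First, four nodes can already give a negative correlation. Let $d=1$, let $\rho$ be symmetric about $0$, and put $\varsigma=EX^2$ and $\tau=\Var(X^2)$. On a triangle with one pendant edge, Lemma \ref{expand} and (\ref{q}) give
\[
\Cov(A_{12},A_{34})=\frac{\beta^4}{512}\,\tau\,(5\tau-4\varsigma^2)+o(\beta^4).
\]
For the uniform law on $\{-3,-1,1,3\}$ we have $\varsigma=5$ and $\tau=16$, so the covariance is negative for small $\beta$.

Second, Theorem \ref{main} concerns whole families, and a single member can behave better. If $\rho$ is a mixture of the laws $N(0,1/\alpha)$, then $Z(\beta a)$ is an average, over independent $\alpha_i$, of
\[
\prod_i\alpha_i^{1/2}\,\det\big(\operatorname{diag}(\alpha_i)+\beta\mathcal L(a)\big)^{-1/2},
\]
where $\mathcal L(a)$ is the graph Laplacian. This is log-supermodular in $(\alpha,a)$, as in \cite{Buchholz,Sellke}, and marginals of log-supermodular functions are log-supermodular \cite{KR}. So the symmetric Laplace law gives the FKG inequality on every graph. By Lemma \ref{nearest}(1) and Proposition \ref{gauss}, almost every other member of its family does not.

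Third, some hypothesis on $S$ is needed when $d\ge2$. The von Mises family on the unit circle satisfies (c) by \cite{Ginibre}, and by Proposition \ref{suff} so do products of Gaussian and Potts laws. We have not classified the families with $d\ge2$ whose support is Lebesgue-null and not discrete.

\end{document}
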